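\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Ratio Type Periodic Evaluation with Memory:\\ Which Benchmarks Can Make a Risk-Averse Agent Gamble?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.5in}

\begin{abstract}
This paper studies ratio type periodic evaluation in Black--Scholes markets without short-selling when the benchmark is a weighted geometric average of past wealth levels. The weights $\gamma_1,\gamma_2,\ldots$ are nonnegative and have sum at most one. Put $a_i=1-\gamma_1-\cdots-\gamma_i$. We prove that the value of wealth at an evaluation date is concave, for all such markets and all nondecreasing concave utilities, if and only if the matrix $(a_{i\wedge j}\,a_{|i-j|})_{i,j\geq0}$ is positive semidefinite. Exponential weights pass this test. Overlapping rolling windows and equal weights on two or more dates fail it, so that some risk-averse agent strictly prefers a fair gamble. Power utility is also affected. For two positive weights $\gamma_1+\gamma_2=1$, concavity holds in all such markets exactly when the relative risk aversion is at least $\gamma_2/(1+\gamma_2)$.
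\end{abstract}

\section{Introduction}

In the portfolio problem of \cite{Mer69}, a concave utility produces a concave value function, because two portfolios can be averaged. The investor therefore never gains from a fair gamble. When a fund manager does gamble in a model, the cause is usually a convex part of the reward, such as the option compensation in \cite{Car00}.

Periodic evaluation adds a different effect, since the wealth delivered today becomes the benchmark of tomorrow. \cite{TZ23} introduced this criterion with an S-shaped utility of the difference between wealth and its benchmark. \cite{QYZ26} added stochastic benchmarks, liquidation and position limits, and \cite{BSY26} added rebalancing costs. In these papers the reward is non-concave from the start. \cite{WYY23} proposed instead a concave utility of the ratio $X_{T_i}/X_{T_{i-1}}^{\gamma}$. They solved the problem for power and logarithmic utilities under short-selling prohibition, and later treated stochastic factors and convex constraints \citep{WYY24a,WYY24b}. Their duality method rests on the concavity of a moderated utility, which is the current reward plus the continuation value. This concavity is read off from an explicit formula. It does not follow by averaging portfolios, because the ratio is not a concave function of the wealth path.

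In all these models the benchmark is reset at every evaluation date. In practice, annual bonuses of fund managers commonly depend on performance over several years; see \cite{MTG19}. The present paper asks which ratio type benchmarks with memory preserve risk aversion. We consider the performance
\[
P_i=\frac{X_{T_i}}{X_{T_{i-1}}^{\gamma_1}X_{T_{i-2}}^{\gamma_2}X_{T_{i-3}}^{\gamma_3}\cdots},\qquad \gamma_l\geq0,\quad \sum_{l\geq1}\gamma_l\leq1.
\]
We call the weights \emph{gamble-proof} if the moderated utility is concave for every nondecreasing concave utility and all values of the other model parameters.

Our main result, Theorem \ref{thm:main}, is an exact criterion. With $a_i=1-\gamma_1-\cdots-\gamma_i$, the weights are gamble-proof if and only if
\[
M=\big(a_{i\wedge j}\,a_{|i-j|}\big)_{i,j\geq0}\quad\text{is positive semidefinite.}
\]
If $a_i$ is the probability that a renewal process visits $i$, then $M_{ij}$ is the probability that it visits both $i$ and $j$. The criterion thus asks that $(a_i)$ pass the second moment test for being a renewal sequence. Exponential weights, which include the benchmark of \cite{WYY23}, are gamble-proof. The rolling window $X_{T_i}/X_{T_{i-k}}^{\gamma}$ and equal weights on $k$ dates are not, for any $k\geq2$ and any positive total weight. Among benchmarks with finite memory and total weight one, only $X_{T_{i-1}}$ is gamble-proof.

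For sufficiency, we join two strategies by a curve along which every $P_i$ is concave, path by path. The proportion in which the two strategies are mixed is reset in each period by an explicit nonlinear rule. For necessity, we turn a negative direction of $M$ into an agent who gambles. In general this construction chooses the market parameters as well as the utility. For rolling windows, and for finite memory of length at least two with total weight one, we obtain the failure in every market in which some stock has a positive risk premium.

We then return to the power utility $c^\alpha/\alpha$. For the benchmark $X_{T_{i-1}}^{1-a}X_{T_{i-2}}^{a}$ with $0<a<1$, concavity holds in all markets if and only if $\alpha\leq1/(1+a)$; see Corollary \ref{cor:power}. Above this threshold, and when the Sharpe ratio per period is large, concavity is lost after every sufficiently poor period.

Two other lines of work are related. The ratio of consumption to a geometric average of its past appears in multiplicative habit formation. \cite{KP25} obtain duality there by passing to logarithms, under the assumption that relative risk aversion exceeds one. In our problem that assumption gives concavity for all weights (Proposition \ref{prop:easy}), so the criterion concerns the agents whom it excludes. \cite{GISW07} characterize performance measures that cannot be manipulated. They select the function that scores the returns, whereas we select the benchmark and allow every concave score.

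The rest of the paper is organized as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:general} states the criterion and applies it to common benchmarks. Section \ref{sec:power} treats power utility. All proofs are given in Section \ref{sec:proofs}.

\section{Market Model and Problem Formulation}\label{sec:model}

We use the market of \cite{WYY23}. Let $W$ be an $n$-dimensional Brownian motion on a standard filtered probability space. There is a bank account with interest rate $r\geq0$, and there are $n$ stocks with constant mean return $\mu$ and constant invertible volatility matrix $\sigma$. If $\pi_t$ is the vector of amounts held in the stocks, the wealth satisfies
\[
dX_t=[rX_t+\pi_t^{\tr}(\mu-r\mathbf 1)]\,dt+\pi_t^{\tr}\sigma\,dW_t,\qquad X_0=x>0.
\]
Let $\mathcal U_0(x)$ be the set of predictable, locally square-integrable $\pi$ with values in $[0,\infty)^n$ for which $X$ stays positive. The evaluation dates are $T_i=i\tau$ with $\tau>0$. The discount rate is $\delta>0$, and we write $\beta:=e^{-\delta\tau}$.

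Let $\xi:=\sigma^{-1}(\mu-r\mathbf 1)$. As in \cite{XS92}, let $\tilde\pi^*$ minimize $\|\xi+\sigma^{-1}\tilde\pi\|$ over $[0,\infty)^n$, and put
\[
\tilde\xi:=\xi+\sigma^{-1}\tilde\pi^*,\qquad \theta:=\|\tilde\xi\|\sqrt\tau .
\]
The number $\theta$ is the constrained Sharpe ratio per period. It is positive exactly when $\mu_i>r$ for some $i$.

Fix weights $\gamma_l\geq0$, $l\geq1$, with $\bar\gamma:=\sum_l\gamma_l\leq1$. A \emph{history} is a sequence of past wealth levels $X_{T_{-m}}=y_m$, $m\geq1$, that is bounded and bounded away from zero. The performance at $T_i$ is
\[
P_i:=X_{T_i}\Big/\prod_{l\geq1}X_{T_{i-l}}^{\gamma_l},\qquad i\geq0 .
\]
A \emph{utility} is a nondecreasing concave function $U:(0,\infty)\to\mathbb R$. The \emph{moderated utility} is
\begin{equation}\label{eq:h}
h(x):=\sup_{\pi}\ \E\Big[\sum_{i=0}^\infty\beta^i\,U(P_i)\Big],
\end{equation}
where the supremum is over those $\pi\in\mathcal U_0(x)$ with $\sum_i\beta^i\E[U(P_i)_-]<\infty$. The strategy $\pi\equiv0$ qualifies, so $h$ takes values in $(-\infty,\infty]$.

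Thus $h(x)$ is the value of arriving at an evaluation date with wealth $x$. With a single weight $\gamma_1=\gamma$, power utility and $y_1=1$, it is the function $\frac1\alpha x^\alpha+\frac1\alpha A^*x^{\alpha(1-\gamma)}$ of \cite{WYY23}, under their standing assumption. If $h$ is finite and not concave, then $h(x-z)+h(x+z)>2h(x)$ for some $0<z<x$. The agent then strictly prefers to stake $z$ on a fair coin just before being evaluated.

\begin{defn}
The weights $(\gamma_l)$ are \emph{gamble-proof} if $h$ is concave for every market $(r,\mu,\sigma)$, all $\tau,\delta>0$, every history and every utility.
\end{defn}

It is convenient to work with discounted returns. Put
\[
a_0:=1,\quad a_i:=1-\gamma_1-\cdots-\gamma_i,\qquad R_0:=x,\quad R_j:=e^{-r\tau}X_{T_j}/X_{T_{j-1}}\quad(j\geq1).
\]
Collecting the powers of each $R_j$ gives $P_i=b_ip_i$, where
\begin{equation}\label{eq:p}
p_i:=w_iR_i,\qquad w_i:=\prod_{j=0}^{i-1}R_j^{a_{i-j}},\qquad b_i:=e^{r\tau(a_0+\cdots+a_{i-1})}\prod_{m\geq1}y_m^{-\gamma_{i+m}} .
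\end{equation}
So $a_i$ is the weight that a return still carries $i$ evaluations later. Finally, let $\mathcal C$ be the set of pairs $(x,(c_i)_{i\geq0})$, with random variables $c_i$, such that $0\leq c_i\leq P_i$ for all $i$ under some $\pi\in\mathcal U_0(x)$.

\section{Periodic Evaluation under General Concave Utility}\label{sec:general}

\subsection{The Matrix Criterion and Main Results}

Define the symmetric matrices
\[
M_{ij}:=a_{i\wedge j}\,a_{|i-j|}\quad(i,j\geq0),\qquad C_{ij}:=M_{ij}-a_ia_j\quad(i,j\geq1).
\]
An infinite matrix is positive semidefinite if all its finite principal submatrices are. Since $M_{00}=1$ and $M_{0i}=a_i$, the matrix $C$ is a Schur complement of $M$. Hence $M$ is positive semidefinite if and only if $C$ is.

The first result replaces the averaging of portfolios. Given positive sequences $R^0=(R^0_j)_{j\geq0}$ and $R^1=(R^1_j)_{j\geq0}$, define for $s\in[0,1]$, recursively in $j$,
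\begin{equation}\label{eq:curve}
\nu_j(s):=\frac{\int_0^sw_j(v)^{-2}\,dv}{\int_0^1w_j(v)^{-2}\,dv},\qquad R_j(s):=(1-\nu_j(s))R_j^0+\nu_j(s)R_j^1 .
\end{equation}
Here $w_j(s)$ is computed from $R_0(s),\ldots,R_{j-1}(s)$ by \eqref{eq:p}. In particular, $w_0=1$ and $\nu_0(s)=s$.

\begin{prop}\label{prop:mix}
Let $R^0,R^1$ be the returns of strategies in $\mathcal U_0(x^0)$ and $\mathcal U_0(x^1)$. Then $R(s)$ is the sequence of returns of a strategy in $\mathcal U_0((1-s)x^0+sx^1)$. If $M$ is positive semidefinite, then $s\mapsto P_i(s)$ is concave for every $i$, almost surely.
\end{prop}

The converse splits into two cases. The first one contains the rolling windows.

\begin{prop}\label{prop:zero}
Suppose that $\gamma_1=0<\bar\gamma$. For every market and period with $\theta>0$ and every $\delta>0$, there are a history and a utility, bounded above, for which $h$ is not concave.
\end{prop}

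\begin{prop}\label{prop:pos}
Suppose that $\gamma_1>0$ and that $M$ is not positive semidefinite. There are $N\geq2$, $\lambda_1,\ldots,\lambda_N>0$ and $\theta_0\in(0,1)$, depending only on the weights, such that the following hold whenever $0<\theta\leq\theta_0$.
\begin{itemize}
\item[(1)] With $\alpha=1-\theta^3$, the function $x\mapsto\sup_{\pi\in\mathcal U_0(x)}\sum_{j=1}^N\lambda_j\E[p_j^\alpha]$ is finite and not concave. In particular, $\mathcal C$ is not convex, whatever the interest rate and the history.
\item[(2)] Keep $\mu-r\mathbf 1$, $\sigma$ and $\tau$ fixed, and take $y_m\equiv1$. For all sufficiently large $\delta$, and then all sufficiently large $r$, there is a bounded utility for which $h$ is not concave.
\end{itemize}
\end{prop}

Together these results give the characterization.

\begin{thm}\label{thm:main}
For weights $\gamma_l\geq0$ with $\bar\gamma\leq1$, the following are equivalent.
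\begin{itemize}
\item[(i)] The matrix $M=(a_{i\wedge j}\,a_{|i-j|})_{i,j\geq0}$ is positive semidefinite.
\item[(ii)] The set $\mathcal C$ is convex for every market, period and history.
\item[(iii)] The weights are gamble-proof.
\end{itemize}
\end{thm}

\begin{rem}
The proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii) uses only that wealth can be divided between two strategies at each evaluation date. This is the fork-convexity of \cite{Zit02}. These implications therefore hold in any semimartingale market with convex constraints on the portfolio proportions, including the models of \cite{WYY24a,WYY24b}. They also hold when the utility depends on the date and the state. In the other direction, we do not claim that failure of (i) leads to gambling in every given market.
\end{rem}

\subsection{Quantitative Properties and Examples}

A sequence $(a_i)$ is a \emph{renewal sequence} if $a_i=\PP(i\in\mathcal S)$, where $\mathcal S$ is the range of a random walk started at $0$ with i.i.d.\ steps in $\{1,2,\ldots,\infty\}$; see \cite{Kin72}. By a theorem of \cite{Kal28}, every sequence with $a_0=1$, $0<a_i\leq1$ and $a_i^2\leq a_{i-1}a_{i+1}$ is a renewal sequence.

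\begin{corollary}\label{cor:good}
The weights are gamble-proof if $(a_i)$ is a renewal sequence. This includes all positive log-convex $(a_i)$, and the exponential weights $\gamma_l=\gamma(1-\rho)\rho^{l-1}$ with $\gamma\in[0,1]$ and $\rho\in[0,1)$.
\end{corollary}

\begin{corollary}\label{cor:bad}
The weights are not gamble-proof in each of the following cases:
\begin{itemize}
\item[(1)] $P_i=X_{T_i}/X_{T_{i-k}}^\gamma$ with $k\geq2$ and $\gamma\in(0,1]$;
\item[(2)] only finitely many weights are positive, $\bar\gamma=1$ and $\gamma_1<1$;
\item[(3)] $\gamma_1=\cdots=\gamma_k=\gamma/k$ and $\gamma_l=0$ for $l>k$, with $k\geq2$ and $\gamma\in(0,1]$.
\end{itemize}
\end{corollary}

For two lags the criterion can be solved in closed form.

\begin{corollary}\label{cor:two}
Let $\gamma_2>0$ and $\gamma_l=0$ for $l\geq3$. The weights are gamble-proof if and only if
\[
\gamma_2\leq\gamma_1\qquad\text{and}\qquad \gamma_1(1-\bar\gamma)\Big(\bar\gamma+\sqrt{\bar\gamma^2-4\gamma_2^2}\Big)\geq2(1-\gamma_1)\gamma_2^2 .
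\]
\end{corollary}

For $\gamma_1=1/2$, this condition reads $\gamma_2\leq1/3$. A renewal sequence satisfies $a_2\geq a_1^2$, which here means $\gamma_2\leq1/4$. So the gamble-proof class is strictly larger than the renewal class.

\section{Periodic Evaluation under Power Utility}\label{sec:power}

We now ask whether the utilities of \cite{WYY23} are affected. Enough risk aversion prevents gambling for elementary reasons. The first condition below is the one familiar from multiplicative habit formation.

\begin{prop}\label{prop:easy}
The function $h$ is concave in every market in each of the following cases:
\begin{itemize}
\item[(1)] $z\mapsto U(e^z)$ is concave, as for $U(c)=\log c$ and for $U(c)=c^\alpha/\alpha$ with $\alpha<0$;
\item[(2)] $U(c)=c^\alpha/\alpha$ with $\alpha\in(0,1)$ and $\alpha\sum_{i\geq0}a_i\leq1$.
\end{itemize}
\end{prop}

For larger $\alpha$, concavity can fail at every interest rate and every discount factor.

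\begin{thm}\label{thm:power}
Let $k\geq2$. Suppose that $\gamma_1>0$, $\gamma_k>0$, $\gamma_l=0$ for $l>k$, and $\bar\gamma=1$. Fix $\beta\in(0,1)$, and let $U(c)=c^\alpha/\alpha$ with $\alpha\in(0,1)$. Then $h$ is finite. It is not concave for some history in each of the following cases:
\begin{itemize}
\item[(1)] $\theta>0$ is fixed and $\alpha$ is sufficiently close to $1$;
\item[(2)] $\alpha>1/(2-\gamma_1)$ is fixed and $\theta$ is sufficiently large.
\end{itemize}
\end{thm}

For two lags, the bounds in Proposition \ref{prop:easy} and Theorem \ref{thm:power} coincide.

\begin{corollary}\label{cor:power}
Let $P_i=X_{T_i}/(X_{T_{i-1}}^{1-a}X_{T_{i-2}}^a)$ with $a\in(0,1)$, let $U(c)=c^\alpha/\alpha$ with $\alpha\in(-\infty,0)\cup(0,1)$, and fix $\delta,\tau>0$. Then $h$ is concave for every market and every history if and only if $\alpha\leq1/(1+a)$. In either case of Theorem \ref{thm:power}, $h$ is not concave whenever the return $y_1/y_2$ of the preceding period is sufficiently small.
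\end{corollary}

\begin{rem}
The proofs suggest the following interpretation. An agent with low risk aversion can spend part of the fund on a highly levered position that is very likely to be lost. This raises the expected reward at the next evaluation and lowers the later ones. Extra wealth makes the next evaluation more important relative to the later ones, so the agent responds by spending more. This flexibility can make the value convex in wealth.
\end{rem}

\begin{rem}
The assumption $\gamma_1>0$ cannot be dropped from Theorem \ref{thm:power}. For $P_i=X_{T_i}/X_{T_{i-k}}$, the constrained Merton strategy maximizes every term of \eqref{eq:h}, and $h(x)=c_1x^\alpha+c_2$ is concave. Power utility therefore hides the failure found in Proposition \ref{prop:zero}. For $k\geq3$ we have not determined the sharp threshold for $\alpha$ in Theorem \ref{thm:power}.
\end{rem}

\section{Proofs}\label{sec:proofs}

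Let $\mathcal R$ be the set of return sequences $(R_j)_{j\geq1}$ of strategies in $\mathcal U_0(x)$. It does not depend on $x$, and it depends on $(r,\mu)$ only through $\mu-r\mathbf 1$. It contains the constant sequence $1$. Write $\E_j:=\E[\,\cdot\,|\mathcal F_{T_j}]$. When $\theta>0$, define for $q\in[0,1)$
\begin{gather*}
G_j:=\theta^{-1}\tilde\xi^{\tr}(W_{T_j}-W_{T_{j-1}}),\qquad Z_j:=e^{-\theta G_j-\theta^2/2},\\
L_j(q):=\exp\Big(\frac{\theta G_j+\theta^2}{1-q}-\frac{\theta^2}{2(1-q)^2}\Big),\qquad \Lambda(q):=\exp\Big(\frac{q\theta^2}{2(1-q)}\Big).
\end{gather*}
The variable $G_j$ is standard normal and independent of $\mathcal F_{T_{j-1}}$.

The next lemma collects standard facts. Parts (2) and (3) follow \cite{XS92}. Part (4) is the rearrangement argument of \cite{Dyb88}, applied period by period.

\begin{lem}\label{lem:market}
Assume $\theta>0$ in parts (2)--(4).
\begin{itemize}
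\item[(1)] Let $R^0,R^1\in\mathcal R$, and let $\nu_j$ be $[0,1]$-valued and $\mathcal F_{T_{j-1}}$-measurable. Then the sequence $((1-\nu_j)R^0_j+\nu_jR_j^1)_{j\geq1}$ belongs to $\mathcal R$.
\item[(2)] $L(q)\in\mathcal R$, $\E[L_j(q)^q]=\Lambda(q)$ and $\E[\log L_j(0)]=\theta^2/2$.
\item[(3)] Every $R\in\mathcal R$ satisfies $\E_{j-1}[Z_jR_j]\leq1$ and $\E[\log R_j]\leq\theta^2/2$. For $q\in(0,1)$ and a Borel set $I$,
\begin{equation}\label{eq:holder}
\E_{j-1}\big[R_j^q\ind_{\{G_j\in I\}}\big]\leq\Lambda(q)\,\big(\E_{j-1}[Z_jR_j\ind_{\{G_j\in I\}}]\big)^q\ \PP\Big(G_j+\frac{q\theta}{1-q}\in I\Big)^{1-q}.
\end{equation}
In particular, $\E_{j-1}[R_j^q]\leq\Lambda(q)$.
\item[(4)] Let $R_j>0$ be $\mathcal F_{T_j}$-measurable with $\E_{j-1}[Z_jR_j]\leq1$ for all $j$. Then some element of $\mathcal R$ dominates, coordinate by coordinate, a sequence with the same law as $R$.
\end{itemize}
\end{lem}

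\begin{proof}
(1) On $(T_{j-1},T_j]$, hold $\pi_t=X_{T_{j-1}}[(1-\nu_j)\pi^0_t/X^0_{T_{j-1}}+\nu_j\pi_t^1/X^1_{T_{j-1}}]$.

(2) The optimality conditions for $\tilde\pi^*$ say that $\bar\pi:=(\sigma^{\tr})^{-1}\tilde\xi$ is nonnegative and orthogonal to $\tilde\pi^*$. Hence the fund with constant proportions $\bar\pi$ has no short positions, has volatility vector $\tilde\xi$, and has excess return $\|\tilde\xi\|^2$. The proportions $\bar\pi/(1-q)$ produce $L(q)$. The expectations are Gaussian integrals.

(3) By It\^o's formula and $\pi^{\tr}\tilde\pi^*\geq0$, the positive process $\exp(-\tilde\xi^{\tr}W_t-\frac12\|\tilde\xi\|^2t-rt)X_t$ is a supermartingale. This gives the first bound. Jensen's inequality for $\log(Z_jR_j)$ gives the second. For \eqref{eq:holder}, apply H\"older's inequality to $(Z_jR_j)^q\cdot Z_j^{-q}$ and use
\[
\E[Z_j^{-c}\ind_{\{G_j\in I\}}]=e^{c(c+1)\theta^2/2}\,\PP(G_j+c\theta\in I),\qquad c=q/(1-q).
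\]

(4) Let $\psi_j(\mathbf r,\cdot)$ be the conditional quantile function of $R_j$ given $(R_1,\ldots,R_{j-1})=\mathbf r$, composed with the standard normal distribution function. The sequence $R'_j:=\psi_j(R'_1,\ldots,R'_{j-1},G_j)$ has the same law as $R$. The variable $Z_j$ is decreasing in $G_j$ and independent of $\mathcal F_{T_{j-1}}$. The Hardy--Littlewood inequality therefore gives $c_j(\mathbf r):=\E[Z_j\psi_j(\mathbf r,G_j)]\leq1$ for almost every $\mathbf r$.

The bank account and the fund $\bar\pi$ form a one-dimensional Black--Scholes market with pricing density $Z_j$ in period $j$. Given $\mathcal F_{T_{j-1}}$, the payoff $R_j'/c_j(R'_1,\ldots,R'_{j-1})\geq R_j'$ is a positive nondecreasing function of the fund return $L_j(0)$, and its price is one. Its replicating portfolio has positive value and nonnegative delta, so it involves no short-selling.
\end{proof}

\subsection{Proofs in Section \ref{sec:general}}

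Both directions of Theorem \ref{thm:main} rest on one identity. For $u=(u_0,u_1,\ldots)$, put
\[
Q_i(u):=\sum_{l,m=1}^{i}C_{lm}\,u_{i-l}\,u_{i-m},\qquad Q_0:=0 .
\]

\begin{lem}\label{lem:identity}
Let $R_0(s),R_1(s),\ldots$ be smooth positive functions on an interval, such that each $w_j^2R_j'$ is constant in $s$. Put $u_j:=R_j'/R_j$. Then
\[
w_i''=-Q_i(u)\,w_i\qquad\text{and}\qquad p_i''=-Q_i(u)\,p_i .
\]
The first identity involves only $R_0,\ldots,R_{i-1}$.
\end{lem}

\begin{proof}
The assumption says that $w_jR_j''+2w_j'R_j'=0$. Hence $p_i''=w_i''R_i$, as in d'Alembert's reduction of order, and it suffices to prove the first identity. We have $w_j'/w_j=\sum_{k<j}a_{j-k}u_k$ and $u_j'=-u_j^2-2u_jw_j'/w_j$. Therefore
\[
\frac{w_i''}{w_i}=\Big(\frac{w_i'}{w_i}\Big)^2+\sum_{j<i}a_{i-j}u_j'
=\Big(\sum_{j<i}a_{i-j}u_j\Big)^2-\sum_{j<i}a_{i-j}u_j^2-2\sum_{k<j<i}a_{i-j}a_{j-k}u_ju_k .
\]
Since $a_{i-j}a_{j-k}=M_{i-j,\,i-k}$ for $k\leq j$, the right-hand side equals $-Q_i(u)$.
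\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
By induction on $j$, the functions in \eqref{eq:curve} are smooth, $R_j(s)>0$, and $\nu_j(s)\in[0,1]$ is a continuous function of $(R^0_k,R^1_k)_{k<j}$. Thus $\nu_j(s)$ is $\mathcal F_{T_{j-1}}$-measurable for $j\geq1$, and Lemma \ref{lem:market}(1) gives the first claim. By construction, $R(0)=R^0$, $R(1)=R^1$, and $w_j^2R_j'$ is constant in $s$. If $M$ is positive semidefinite, then $Q_i\geq0$, and Lemma \ref{lem:identity} gives $P_i''=b_ip_i''\leq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Here $a_1=1$, so $p_1=xR_1$. Put $A:=\sum_{i\geq1}\beta^ia_i$ and $B:=\sum_{i\geq1}\beta^ia_{i-1}$. Then $B-A=\sum_i\beta^i\gamma_i>0$. For a nonnegative utility $\varphi$, define
\[
H_\varphi(x):=A\log x+\sup_{R\in\mathcal R}\E[\varphi(xR_1)+B\log R_1].
\]

\emph{Step 1: a non-concave one-period problem.} Let $\varphi_\alpha(c):=c^\alpha/\Lambda(\alpha)$. We claim that, for $x>B$,
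\begin{equation}\label{eq:loglimit}
\lim_{\alpha\uparrow1}H_{\varphi_\alpha}(x)=A\log x+x-B+B\log(B/x)+B\theta^2/2 .
\end{equation}
For the lower bound, take $R_1=tL_1(0)+(1-t)L_1(\alpha)$ with $t=B/x$. Then $\E[\varphi_\alpha(xR_1)]\geq(x-B)^\alpha$ and $\E[\log R_1]\geq\log t+\theta^2/2$.

For the upper bound, fix $g>0$ and put $\eta:=\PP(G_1>g)$. For $R\in\mathcal R$, let $t:=\E[Z_1R_1\ind_{\{G_1\leq g\}}]$. We use Jensen's inequality on $\{G_1\leq g\}$, the bound \eqref{eq:holder} on its complement, and $z^\alpha\leq z+1-\alpha$. This gives
\[
\E[R_1^\alpha]/\Lambda(\alpha)\leq(1-t)+(1-\alpha)+e^{\theta g+\theta^2/2}/\Lambda(\alpha).
\]
Next apply $\log z\leq\log(B/x)-1+xz/B$ to $z=Z_1R_1$ on $\{G_1\leq g\}$, and Jensen's inequality on the complement. This gives
\[
B\,\E[\log R_1]\leq B\theta^2/2+B(1-\eta)(\log(B/x)-1)+xt+B\eta\log(1/\eta).
\]
Multiply the first bound by $x^\alpha$ and add the second. Letting $\alpha\uparrow1$ and then $g\to\infty$ proves \eqref{eq:loglimit}.

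Since $B>A$, the limit is strictly convex on $(B,\infty)$. Fix $\alpha$ close to $1$. By monotone convergence, $\varphi:=\varphi_\alpha\wedge K$ satisfies, for large $K$,
\begin{equation}\label{eq:three}
H_\varphi(2B)+H_\varphi(4B)>2H_\varphi(3B).
\end{equation}

\emph{Step 2: embedding into \eqref{eq:h}.} For $S\geq1$, take the history $y_m=S^{-m/(m+1)}$. Then
\[
b_i=e^{r\tau(a_0+\cdots+a_{i-1})}S^{\ell_i},\qquad \ell_i:=\sum_{l>i}\gamma_l\,\frac{l-i}{l-i+1}.
\]
Some $\gamma_l$ with $l\geq2$ is positive, so $\ell_0>\ell_1>\ell_2\geq\ell_3\geq\cdots$. Fix $\ell\in(\ell_1,\ell_0)$, and define
\[
U(c):=\log(c\wedge S^\ell)+\beta^{-1}\varphi(c/b_1),\qquad K_S:=\ell\log S+\beta^{-1}K+\sum_{i\geq1}\beta^i\log b_i .
\]
This is a utility that is bounded above. For fixed $x$ and large $S$, the objective in \eqref{eq:h} minus $K_S$ equals
\[
\E[\varphi(xR_1)]+\sum_{i\geq1}\beta^i\,\E\big[\log\big(p_i\wedge(S^\ell/b_i)\big)\big]+\sum_{i\geq2}\beta^{i-1}\E[\varphi(p_ib_i/b_1)].
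\]
The last sum tends to $0$ as $S\to\infty$, uniformly over $\mathcal R$. Indeed, $\varphi$ is bounded, and for each $i\geq2$ we have $b_i/b_1\to0$ and $\sup_{\mathcal R}\E[p_i^\alpha]<\infty$. The middle sum is at most
\[
\sum_{i\geq1}\beta^i\E[\log p_i]=A\log x+B\sum_{j\geq1}\beta^{j-1}\E[\log R_j]\leq A\log x+B\,\E[\log R_1]+\frac{B\beta\theta^2}{2(1-\beta)} .
\]
If $\log R_1$ is integrable and $R_j=L_j(0)$ for $j\geq2$, then the middle sum converges to this upper bound. This follows by dominated convergence, since $e^{-r\tau i}\leq S^\ell/b_i\to\infty$. Hence
\[
h(x)-K_S\ \longrightarrow\ H_\varphi(x)+\frac{B\beta\theta^2}{2(1-\beta)}\qquad(S\to\infty).
\]
By \eqref{eq:three}, $h$ is not concave for large $S$.
\end{proof}

We turn to Proposition \ref{prop:pos}. Assume that $\gamma_1>0$, and let $N$ be the least integer such that $(C_{lm})_{1\leq l,m\leq N}$ is not positive semidefinite. Since $C_{11}=a_1(1-a_1)\geq0$, we have $N\geq2$. If $a_1=0$, then $C=0$, which is excluded. If $k\geq2$ is the first index with $a_k=0$, then $C_{kk}=0$ and $C_{1k}=a_1a_{k-1}>0$, so $N\leq k$. Consequently,
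\begin{equation}\label{eq:minimal}
0<a_{N-1}\leq\cdots\leq a_1<1,\qquad\text{and}\qquad Q_i(u)\geq0\ \text{ whenever } i\leq N\text{ and }u_0=0 .
\end{equation}
The second statement is the minimality of $N$.

We first study a deterministic problem. Given $\lambda_1,\ldots,\lambda_N>0$, define for $R_0>0$ and $R_1,\ldots,R_j\geq0$
\[
F_j(R_0,\ldots,R_j):=\max_{R_{j+1},\ldots,R_N\in[0,1]}\ \sum_{i=j+1}^N\lambda_iw_i(1-R_i)\quad(0\leq j<N),\qquad F_N:=0 .
\]

\begin{lem}\label{lem:det}
For $j\geq1$, the function $F_j$ is nonnegative, and it is nondecreasing and concave in $R_j$. Moreover, one can choose $\lambda_1,\ldots,\lambda_{N-1}>0$, $\lambda_N=1$ and $z\in(0,1)$ such that
\begin{equation}\label{eq:F0}
F_0(1-z)+F_0(1+z)>2F_0(1).
\end{equation}
\end{lem}

\begin{proof}
Nonnegativity and monotonicity are clear. Take two positive sequences that agree in the coordinates $0,\ldots,j-1$ and whose coordinates $j+1,\ldots,N$ lie in $(0,1]$. Join them by \eqref{eq:curve}. Along this curve $u_0=0$, and the coordinates after $j$ stay in $(0,1]$. Also $w_j$ is constant, so $R_j(s)$ is affine. By Lemma \ref{lem:identity} and \eqref{eq:minimal},
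\begin{equation}\label{eq:term}
\big(w_i(1-R_i)\big)''=-Q_i(u)\,w_i(1-R_i)\leq0,\qquad j<i\leq N.
\end{equation}
Taking suprema over the two endpoints and using continuity shows that $F_j$ is concave in $R_j$.

For the second claim, note that $R_N=0$ is optimal. So $F_0(R_0)$ is the maximum over $[0,1]^{N-1}$ of
\[
f(R_0,\ldots,R_{N-1}):=\sum_{i=1}^{N-1}\lambda_iw_i(1-R_i)+w_N .
\]
For $\varepsilon\in(0,1)$, let $\bar R:=(1,1-\varepsilon,\ldots,1-\varepsilon)$, and let $\bar w_i$ be the corresponding values of $w_i$. Define $\lambda_{N-1},\ldots,\lambda_1$ successively by
\[
(1-\varepsilon)\lambda_j\bar w_j=a_{N-j}\bar w_N+\varepsilon\sum_{j<i<N}a_{i-j}\lambda_i\bar w_i .
\]
These numbers are positive, and they stay bounded as $\varepsilon\downarrow0$. The equations say that $\partial f/\partial R_j$ vanishes at $\bar R$ for $1\leq j<N$. Join $\bar R$ to any point of $\{1\}\times(0,1]^{N-1}$ by \eqref{eq:curve}. Along this curve $f$ has zero initial slope. It is concave by \eqref{eq:term} and because $w_N''\leq0$. Hence $F_0(1)=f(\bar R)$.

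Now choose $\bar u$ with $Q_N(\bar u)<0$. By \eqref{eq:minimal} we have $\bar u_0\neq0$, so we may take $\bar u_0=1$. For $s$ near $0$, define recursively
\[
R_j(s):=\bar R_j\Big(1+\bar u_j\int_0^s\big(\bar w_j/w_j(v)\big)^2dv\Big),\qquad0\leq j<N .
\]
Then $R_0(s)=1+s$, the other coordinates lie in $(0,1)$, and Lemma \ref{lem:identity} applies with $u(0)=\bar u$. Therefore
\[
\frac{d^2}{ds^2}f(R(s))\Big|_{s=0}=-\bar w_NQ_N(\bar u)-\varepsilon\sum_{i=1}^{N-1}\lambda_i\bar w_iQ_i(\bar u).
\]
As $\varepsilon\downarrow0$, this tends to $-Q_N(\bar u)>0$. Fix $\varepsilon$ for which it is positive. Since $F_0(1+s)\geq f(R(s))$, with equality at $s=0$, we obtain \eqref{eq:F0} for small $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
Take $\lambda_j$ and $z$ from Lemma \ref{lem:det}.

(1) Let $\alpha=1-\theta^3$ and $\Lambda:=\Lambda(\alpha)=e^{\alpha/(2\theta)}$. Put
\[
H_\theta(x):=\Lambda^{-1}\sup_{R\in\mathcal R}\sum_{j=1}^N\lambda_j\E[p_j^\alpha],
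\]
which is finite by Lemma \ref{lem:market}(3). In view of \eqref{eq:F0}, it suffices to show that $H_\theta(x)\to F_0(x)$ as $\theta\downarrow0$. All the estimates below depend on the market only through $\theta$.

For the lower bound, let $(t_1,\ldots,t_N)$ attain $F_0(x)$, and take $R_j=t_j+(1-t_j)L_j(\alpha)$. Then $p_j\geq w_j(x,t_1,\ldots,t_{j-1})(1-t_j)L_j(\alpha)$. Hence $\liminf H_\theta(x)\geq F_0(x)$.

For the upper bound, let $R\in\mathcal R$. We write $o(1)$ for terms that vanish as $\theta\downarrow0$, uniformly over $\mathcal R$. Set
\[
\Omega_j:=\{G_j\leq\theta^{-1/2}\},\qquad \rho:=e^{\sqrt\theta+\theta^2/2},\qquad t_j:=\E_{j-1}[Z_jR_j\ind_{\Omega_j}]\in[0,1].
\]
On $\Omega_j$ we have $Z_j\geq1/\rho$. Together with Jensen's inequality and \eqref{eq:holder}, this gives
\begin{equation}\label{eq:split}
\E_{j-1}[R_j\ind_{\Omega_j}]\leq\rho t_j,\qquad \E_{j-1}[R_j^\alpha]\leq\rho+\Lambda(1-t_j)^\alpha .
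\end{equation}
Write $\hat F_j:=F_j(R_0,\ldots,R_j)$, and note that $\hat F_j\leq\sum_{i>j}\lambda_i\prod_{k\leq j}R_k^{a_{i-k}}$. Fix $\kappa\in(1,1/a_1)$. All exponents in this bound and in $w_j$ are at most $a_1$. So Lemma \ref{lem:market}(3) shows that $w_j$ and $\hat F_j$ are bounded in $L^\kappa$, uniformly over $\mathcal R$ and $\theta\leq1$. From \eqref{eq:split}, the inequality $v^\alpha\leq v+\theta^3$ and $\PP(\Omega_j^c)\to0$, we get
\[
\Lambda^{-1}\E[p_j^\alpha]\leq\E[w_j(1-t_j)]+o(1),\qquad \E[\hat F_j\ind_{\Omega_j^c}]=o(1).
\]
By Lemma \ref{lem:det}, Jensen's inequality and \eqref{eq:split},
\[
\E_{j-1}[\hat F_j\ind_{\Omega_j}]\leq\E_{j-1}[F_j(R_0,\ldots,R_{j-1},R_j\ind_{\Omega_j})]\leq\rho\,F_j(R_0,\ldots,R_{j-1},t_j).
\]
By the definition of $F_{j-1}$, we also have $\lambda_jw_j(1-t_j)+F_j(R_0,\ldots,R_{j-1},t_j)\leq\hat F_{j-1}$. Since $\rho\to1$, these estimates combine to
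\[
\lambda_j\Lambda^{-1}\E[p_j^\alpha]+\E[\hat F_j]\leq\E[\hat F_{j-1}]+o(1),\qquad1\leq j\leq N .
\]
Summing over $j$ gives $\limsup H_\theta(x)\leq F_0(x)$. Thus $H_\theta$ satisfies the strict inequality \eqref{eq:F0} for all small $\theta$. If $\mathcal C$ were convex, then $H_\theta$ would be concave, so $\mathcal C$ is not convex.

(2) We use the interest rate to place the first $N$ evaluations on different scales. Let $U_j(c):=\lambda_j(c^\alpha\wedge K)$ and $H(x):=\sup_{\mathcal R}\sum_{j=1}^N\E[U_j(p_j)]$. By (1) and monotone convergence, we can fix $K$ such that
\[
\eta:=H(1-z)+H(1+z)-2H(1)>0 .
\]
Take $\delta$ so large that $2K\beta/(1-\beta)<\eta$. Define the bounded utility $U(c):=\sum_{j=1}^N\beta^{-j}U_j(c/b_j)$, where now $b_i=e^{r\tau(a_0+\cdots+a_{i-1})}$. The objective in \eqref{eq:h} is
\[
\sum_{i\geq0}\sum_{j=1}^N\beta^{i-j}\,\E[U_j(p_ib_i/b_j)].
\]
Let $r\to\infty$, which leaves $\mathcal R$ unchanged. The sequence $(b_i)$ is nondecreasing, and $b_{j+1}/b_j\to\infty$ for $j<N$ by \eqref{eq:minimal}. The terms with $i=j$ give the objective defining $H$. The other terms fall into three groups.
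\begin{itemize}
\item The terms with $i<j$ tend to $0$ uniformly over $\mathcal R$, because $\sup_{\mathcal R}\E[p_i^\alpha]<\infty$.
\item The terms with $i>j$ and $j<N$ have sum at most $K':=\frac{K\beta}{1-\beta}\sum_{j<N}\lambda_j$. For each $R\in\mathcal R$ their sum tends to $K'$, because $p_i>0$.
\item The terms with $i>j=N$ have sum in $[0,K\beta/(1-\beta)]$.
\end{itemize}
Hence
\[
H(x)+K'\leq\liminf_{r\to\infty}h(x)\leq\limsup_{r\to\infty}h(x)\leq H(x)+K'+\frac{K\beta}{1-\beta}.
\]
By the choice of $\delta$, we get $h(1-z)+h(1+z)>2h(1)$ for all large $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:mix} gives (i)$\Rightarrow$(ii).

Assume (ii). Let $s\in(0,1)$, and take two strategies allowed in \eqref{eq:h}, with initial capitals $x^0,x^1$ and performances $P^0,P^1$. Some strategy with capital $(1-s)x^0+sx^1$ satisfies $P_i\geq(1-s)P_i^0+sP_i^1$ for all $i$. Then $U(P_i)\geq(1-s)U(P_i^0)+sU(P_i^1)$. This strategy therefore meets the integrability condition, and taking suprema shows that $h$ is concave. So (iii) holds.

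Finally, suppose that (i) fails. Then $\bar\gamma>0$, since otherwise all entries of $M$ equal $1$. Statement (iii) fails by Proposition \ref{prop:zero} if $\gamma_1=0$, and by Proposition \ref{prop:pos}(2) if $\gamma_1>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:good}]
For a renewal sequence, $M_{ij}=\E[\ind_{\{i\in\mathcal S\}}\ind_{\{j\in\mathcal S\}}]$ is a Gram matrix. Exponential weights give $a_i=1-\gamma+\gamma\rho^i$. Consider the Markov chain on $\{0,1\}$ that keeps its state with probability $\rho$, and otherwise redraws it, choosing $1$ with probability $1-\gamma$. Started at $1$, it is at $1$ at time $i$ with probability $a_i$. Its visits to $1$ form a renewal process.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bad}]
Case (1) is contained in Proposition \ref{prop:zero}. In case (2), let $k\geq2$ be the last index with $\gamma_k>0$. Then $C_{kk}=0$ and $C_{1k}=a_1\gamma_k>0$, so $C$ is not positive semidefinite.

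In case (3), $a_i=1-\frac\gamma k(i\wedge k)$. With $I_i:=\{m\geq1:i-k<m\leq i\}$, we have
\[
C_{ij}=a_{i\wedge j}\,(a_{|i-j|}-a_{i\vee j})=\frac\gamma k\,a_{i\wedge j}\,|I_i\cap I_j|,\qquad a_{i\wedge j}=a_1-\frac\gamma k\sum_{l=2}^k\ind_{\{i\geq l\}}\ind_{\{j\geq l\}} .
\]
For a finitely supported vector $v$, put
\[
\mathcal E(v):=\sum_{i,j}|I_i\cap I_j|\,v_iv_j=\sum_{m\geq1}(v_m+\cdots+v_{m+k-1})^2\geq0 .
\]
Keeping only the term $l=2$ gives
\[
v^{\tr}Cv\leq\frac\gamma k\Big(a_1\mathcal E(v)-\frac\gamma k\,\mathcal E(0,v_2,v_3,\ldots)\Big).
\]
For an integer $J>2$, let $v_i=(1-i/J)_+$ if $i\equiv1\pmod k$, let $v_i=-(1-i/J)_+$ if $i\equiv2\pmod k$, and let $v_i=0$ otherwise. Each window of length $k$ contains one index of each of these two classes, so $\mathcal E(v)\leq J(k/J)^2$. The window $m=1$ gives $\mathcal E(0,v_2,\ldots)\geq(1-2/J)^2$. Hence $v^{\tr}Cv<0$ for large $J$.
\end{proof}

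\begin{proof}[Proof of Corollary \ref{cor:two}]
If $\bar\gamma=1$, the stated condition fails and Corollary \ref{cor:bad}(2) applies. Let $\bar\gamma<1$. The matrix $C$ is tridiagonal, with
\[
C_{11}=a_1\gamma_1,\qquad C_{12}=a_1\gamma_2,\qquad C_{ii}=a_2\bar\gamma,\qquad C_{i,i+1}=a_2\gamma_2\qquad(i\geq2).
\]
The block with indices $2,\ldots,m$ has least eigenvalue $a_2(\bar\gamma-2\gamma_2\cos(\pi/m))$. So all these blocks are positive semidefinite exactly when $\gamma_2\leq\gamma_1$, and they are then positive definite.

In that case the top left entry of the inverse of the block is $1/(a_2d_m)$, where $d_2=\bar\gamma$ and $d_{m+1}=\bar\gamma-\gamma_2^2/d_m$. This sequence decreases to $d:=(\bar\gamma+\sqrt{\bar\gamma^2-4\gamma_2^2})/2$. By Schur complements, $C$ is positive semidefinite if and only if $a_1\gamma_1\geq a_1^2\gamma_2^2/(a_2d)$. This is the stated inequality.
\end{proof}

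\subsection{Proofs in Section \ref{sec:power}}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
By Lemma \ref{lem:market}(1), the set $\mathcal R$ is convex. So it suffices that $U(b_ip_i)$ be jointly concave in $(R_0,\ldots,R_i)$. In case (1), it is a nondecreasing concave function of the concave function $\log p_i$. In case (2), $p_i^\alpha$ is a product of powers whose exponents are nonnegative and have sum at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We have $a_i=0$ and $b_i=b_k$ for $i\geq k$, and $b_k$ does not depend on the history. Put
\[
q:=\alpha a_{k-1}=\alpha\gamma_k\in(0,\alpha),\qquad K:=\frac{\beta}{1-\beta},\qquad D:=\prod_{l=0}^{k-1}\Lambda(\alpha a_l),
\]
and define
\[
Y_1:=p_k^\alpha/D,\qquad Y_2:=\sum_{i>k}\beta^{i-k}p_i^\alpha/D .
\]
Neither variable involves $x$. The variable $Y_2$ does not involve $R_1$, and $Y_1$ involves it through the factor $R_1^q$. Lemma \ref{lem:market}(3) gives $\E_1[Y_1]\leq R_1^q/\Lambda(q)$, $\E[Y_1]\leq1$ and $\E_1[Y_2]\leq K$. It follows that $h$ is finite. Define
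\[
\Psi(s):=\sup_{R\in\mathcal R}\E\big[sR_1^\alpha/\Lambda(\alpha)+Y_1+Y_2\big],\qquad s\geq0 .
\]

\emph{Step 1: reduction to $\Psi$.} Since $\gamma_k>0$, the equations \eqref{eq:p} for $\log b_{k-1},\ldots,\log b_0$ form an invertible triangular system in $\log y_1,\ldots,\log y_k$. We can therefore choose histories for which $b_1$ is fixed and $b_i\to0$ for all other $i<k$. Then $h(x)\to c\,\Psi(c'x^{\alpha a_1})$ pointwise, with constants $c,c'>0$. It suffices to show that $x\mapsto\Psi(x^{\alpha a_1})$ is not concave.

Suppose that it is concave. The function $\Psi$ is continuous, with $\Psi(0)\leq K+1$ and $\Psi(K+2)\geq K+2$. Concavity then implies
\begin{equation}\label{eq:lower}
\Psi(s)-\Psi(0)\geq\big(s/(K+2)\big)^{1/(\alpha a_1)},\qquad0<s\leq1 .
\end{equation}
We will contradict this by an upper bound.

\emph{Step 2: the first period return has positive value.} Let
\[
\chi:=\E\big[\big(L_1(q)^q/\Lambda(q)-K\big)_+\big]\in(0,1).
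\]
Given $R\in\mathcal R$, replace $R_1$ by $L_1(q)$. On the event $\{L_1(q)^q>K\Lambda(q)\}$, also replace $R_j$ by $L_j(\alpha a_{k-j})$ for $2\leq j\leq k$. The new sequence lies in $\mathcal R$ by Lemma \ref{lem:market}(1). On this event, its value of $\E_1[Y_1]$ is $L_1(q)^q/\Lambda(q)$, and $\E_1[Y_2]$ has fallen by at most $K$. Off the event, $Y_2$ is unchanged. Hence
\begin{equation}\label{eq:gain}
\Psi(0)\geq\chi+\E[Y_2]\qquad\text{for every }R\in\mathcal R .
\end{equation}

\emph{Step 3: an upper bound.} Let $g$ be the midpoint of the interval $[q\theta/(1-q),\,\alpha\theta/(1-\alpha)]$, and let $\Delta$ be half its length. Put $\Omega_1:=\{G_1\leq g\}$ and
\[
\varepsilon:=e^{-(1-\alpha)\Delta^2/2}=\exp\Big(-\frac{\theta^2(\alpha-q)^2}{8(1-\alpha)(1-q)^2}\Big).
\]
For $R\in\mathcal R$, let $z:=1-\E[Z_1R_1\ind_{\Omega_1}]\in[0,1]$. By \eqref{eq:holder} and the Gaussian tail bound,
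\begin{equation}\label{eq:sep}
\E[R_1^\alpha]/\Lambda(\alpha)\leq z^\alpha+\varepsilon,\qquad \E[Y_1\ind_{\Omega_1^c}]\leq\varepsilon .
\end{equation}
Multiply $R_1$ by $1+z/2$ on $\Omega_1$ and by $1/2$ on $\Omega_1^c$, and keep the other returns. The new first return has price at most $(1-z)(1+z/2)+z/2\leq1$. Since $Y_1+Y_2$ is a nondecreasing function of the returns, Lemma \ref{lem:market}(4) gives
\[
\Psi(0)\geq(1+z/2)^q\,\E[Y_1\ind_{\Omega_1}]+\E[Y_2].
\]
Average this inequality and \eqref{eq:gain} with the weights $(1+z/2)^{-q}$ and $1-(1+z/2)^{-q}$. The second weight is at least $qz/5$. With $\kappa:=q\chi/5$, we obtain
\[
\E[Y_1\ind_{\Omega_1}]+\E[Y_2]\leq\Psi(0)-\kappa z .
\]
Together with \eqref{eq:sep}, this yields, for $0<s\leq1$,
\begin{equation}\label{eq:upper}
\Psi(s)-\Psi(0)\leq\sup_{z\geq0}(sz^\alpha-\kappa z)+2\varepsilon\leq(s/\kappa)^{1/(1-\alpha)}+2\varepsilon .
\end{equation}

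\emph{Step 4: conclusion.} We let $\alpha\uparrow1$ in case (1) and $\theta\to\infty$ in case (2). In both cases $\varepsilon\to0$, because $\alpha-q=\alpha(1-\gamma_k)$ and $\gamma_k<1$. The number $\chi$ is the value of a call with strike $K$ on a lognormal variable with mean one and volatility $q\theta/(1-q)$. It increases with that volatility. So in both cases $\kappa$ is eventually bounded below by some $\kappa_0\in(0,1)$.

In case (1), take $s=\kappa_0/2$. The right-hand side of \eqref{eq:upper} tends to $0$, while that of \eqref{eq:lower} has a positive limit.

In case (2), the assumption reads $\alpha(1+a_1)>1$, that is, $1/(1-\alpha)>1/(\alpha a_1)$. Fix $s$ so small that $(s/\kappa_0)^{1/(1-\alpha)}<(s/(K+2))^{1/(\alpha a_1)}$. Then \eqref{eq:upper} contradicts \eqref{eq:lower} for large $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Here $\sum_ia_i=1+a=2-\gamma_1$. The equivalence follows from Proposition \ref{prop:easy} and Theorem \ref{thm:power}(2). For the last claim, note that $\bar\gamma=1$, so $h$ is unchanged when $x,y_1,y_2$ are multiplied by a common factor. We may thus take $y_1=1$. Then $b_1$ is fixed, and $b_0=(y_1/y_2)^a$. By the preceding proof, $h$ converges pointwise to a non-concave function as $y_1/y_2\to0$. Hence it is not concave for all sufficiently small $y_1/y_2$.
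\end{proof}

\end{document}
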